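\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\stuck}{\mathbb I[\text{stuck}]}

\title{Maximally Informative Representations with Overlapping Factors:\\ Linear-Time Learning and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to learn a representation of $n$ variables that is as informative as the best representation by $m$ latent factors, with no assumption on the data distribution. The factors may be arbitrary probabilistic functions of the data. They may overlap in an unknown pattern and act on each variable through interactions of order $d$. For fixed $d\ge2$ and $\gamma>0$, we give an algorithm that comes within $\eps$ nats per variable of the global optimum. It uses $O(\log m)$ samples regardless of $n$, runs in time linear in $n$ and polynomial in $m$, and returns $O(m^{d/2+\gamma})$ factors with an explicit decoder. All of these bounds are polynomial in $1/\eps$. When $n\gg m^{d/2+\gamma}$, this yields near-optimal certified lower bounds on total correlation, along with agnostic guarantees for density estimation and autoencoders. Logarithmically many samples are necessary, and under the noisy XOR conjecture no efficient method improves the exponent $d/2$. The proof rests on a new inequality: if enough variables each correlate with a product of hidden factors, then a constant number of them have a joint moment of constant size.
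\end{abstract}

Ver Steeg and Galstyan~\cite{corex,source} proposed to judge a representation by the amount of total correlation it explains. This criterion needs no generative model. Their algorithm, Correlation Explanation (CorEx), takes linear time per iteration and estimates only low-dimensional marginals. They therefore argued that maximally informative representations can be learned in linear time from a number of samples that does not grow with the dimension. Three gaps separate that argument from a theorem. The iteration is only known to reach a stationary point, and only for a fixed structure. The sampling argument treats a fixed representation, whereas the algorithm selects one using the same data. Finally, when factors overlap, the structure is chosen by a heuristic whose accuracy they left open. Later experiments on Gaussian data suggested a ``blessing of dimensionality,'' in which adding variables makes learning easier~\cite{modular}.

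We prove that their goal can be reached for every data distribution, by a different algorithm, and we determine how many variables it takes. Suppose that each variable may be explained by any $d$ out of $m$ factors. Once $n$ is polynomially larger than $m^{d/2}$, the global optimum can be matched to within $\eps n$, in linear time and from $O(\log m)$ samples. Below $m^{d/2}$ we obtain a range of subexponential algorithms, and for $d\ge3$ polynomial time is impossible under a standard conjecture. The algorithm is improper: it matches the best factors without recovering them, and its representation is wider than theirs.

Most guarantees for latent factor models assume that the model generated the data and impose further conditions, such as random weights~\cite{abgm}, ferromagnetic interactions~\cite{bkm}, or smoothed coefficients~\cite{cllz}. The closest precedent in aim is the work of Hazan and Ma~\cite{hm}, who introduced improper, comparative learning of encoder--decoder pairs. For linear dictionaries they obtain a constant multiple of the optimal error, and for spectral autoencoders they assume that accurate reconstruction is possible. Their classes differ from ours, and their sample bounds are polynomial in the dimension. We know of no earlier polynomial-time algorithm that approaches the optimal log loss of overlapping, interacting factors on arbitrary data. Our main tool builds on the theory of even covers in hypergraphs~\cite{nv,gkm,hkm} and its extension to almost independent distributions~\cite{kpi,gly}. We compare it with those results after Thm.~\ref{trace}.

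Sec.~\ref{sec:background} fixes notation and Sec.~\ref{sec:results} states the main theorem and its consequences. The algorithm is derived in Sec.~\ref{sec:optimal}. Sec.~\ref{sec:complexity} gives trade-offs and lower bounds, and Sec.~\ref{sec:conclusion} lists what remains open. The longer proofs are in the supplementary material.

\section{Background}\label{sec:background}

Let $X=(X_1,\ldots,X_n)$ have an arbitrary distribution $p$, with each $X_i$ in an alphabet of size $s$. Logarithms are natural, $I(\cdot:\cdot)$ is mutual information, and $[n]=\{1,\ldots,n\}$. The total correlation is $TC(X)=\sum_iH(X_i)-H(X)$. Running times count operations on real numbers.

Following~\cite{source}, $Y=(Y_1,\ldots,Y_m)$ is a \emph{representation} of $X$ if its coordinates are independent given $X$. A \emph{hierarchical representation} $Y^{1:r}$ is a chain in which each layer $Y^k$ represents $Y^{k-1}$, with $Y^0=X$. Write
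\[
TC_L(X;Y)=\sum_{i}I(X_i:Y)-\sum_{j}I(Y_j:X).
\]
We use two facts proved in~\cite{source}:
\begin{equation}\label{eq:source}
TC(X)\ge\sum_{k=1}^rTC_L(Y^{k-1};Y^k),\qquad \sum_jI(Y_j:X)=I(X:Y)+TC(Y).
\end{equation}

In high dimension, the difficulty lies in evaluating and using this bound. Take $M+1$ independent uniform indices. The corresponding variables have expected joint entropy at most $H(Y)+(M+1)\frac1n\sum_iH(X_i|Y)$, and the terms of their chain rule decrease in expectation. So the set $S$ of the first $M$ indices satisfies
\begin{equation}\label{eq:pin}
\E_S\,\frac1n\sum_iH(X_i|X_S)\le\frac1n\sum_iH(X_i|Y)+\frac{H(Y)}{M+1}.
\end{equation}
This is the familiar pinning argument~\cite{montanari,rt}. It shows that a few observed variables contain almost all the relevant information, but it leaves that information in tables with $s^M$ entries. We therefore require a representation to come with a decoder.

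\section{Decoders and Information}\label{sec:results}

\begin{definition}
A \emph{decoder} for a random vector $Y$ is a list $q$ of conditional distributions $q_i(x_i|y)$. Its \emph{loss} is
\[
L(q;Y)=\frac1n\sum_i\E[-\log q_i(X_i|Y)]\ \ge\ \frac1n\sum_iH(X_i|Y).
\]
\end{definition}

\begin{definition}
For $y\in[-1,1]^m$ and $T\in[m]^d$, let $y^T=y_{T(1)}\cdots y_{T(d)}$. A decoder has \emph{order} $d$ and \emph{weight} $B$ if, for every $i$,
\[
q_i(a|y)\propto\exp\sum_{T\in[m]^d}w_{i,T,a}\,y^T,\qquad\sum_{T,a}|w_{i,T,a}|\le B.
\]
Let $L^*(m,d,B)$ be the infimum of $L(q;Y)$ over all such decoders and all $Y\in[-1,1]^m$ jointly distributed with $X$.
\end{definition}

Terms of lower order are obtained by making one factor constant. Nothing is assumed about the map from $X$ to $Y$, which need not be efficiently computable. A variable may have many parents, provided that its total weight is bounded.

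\begin{theorem}\label{main}
\emph{Matching the Most Informative Representation.}
Fix $d\ge2$ and $\gamma>0$. There is an algorithm that takes $m\ge2$, $B\ge1$, $\eps,\delta\in(0,1/2)$, and iid samples from any distribution $p$. It returns a set $S\subseteq[n]$ and a decoder $q$ for the representation $Z=X_S$ such that, with probability at least $1-\delta$,
\[
L(q;Z)\le L^*(m,d,B)+\eps .
\]
For a constant $C=C(d,\gamma)$ and $W=(sB/\eps)^C$, the following bounds hold.
\begin{enumerate}
\item The number of samples is at most $W\log m\,\log(1/\delta)$.
\item The running time is at most $nWm^C\log^2(1/\delta)$.
\item The width is $|S|\le Wm^{d/2+\gamma}$, and the entire decoder can be evaluated in time $nW$.
\end{enumerate}
\end{theorem}

We prove this in Sec.~\ref{sec:optimal}. The four corollaries below are derived in Sec.~\ref{app:cor}.

\paragraph{Bounds on $TC(X)$}
Give each $X_i$ its best set of $d$ parents, and credit it with all the information in that set, including synergy:
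\[
TC_d(X;Y^{1:r})=\sum_i\max_{|T|\le d}I(X_i:Y^1_T)-\sum_jI(Y^1_j:X)+\sum_{k=2}^rTC_L(Y^{k-1};Y^k).
\]
This is at least the tree objective of~\cite{corex}. It is also at least the overlapping objective of~\cite{source} whenever the weights $\alpha_{i,j}$ of each $X_i$ are supported on a set $T_i$ of size at most $d$ and satisfy $\sum_j\alpha_{i,j}I(X_i:Y^1_j)\le I(X_i:Y^1_{T_i})$.

\begin{corollary}\label{cor:tc}
\emph{Global Optimality.}
With the resources of Thm.~\ref{main} for $ms'$ factors and weight $O(s\,s'^d\log(s/\eps))$, one can compute $Z=X_S$ and a number $\widehat{TC}$ such that, with probability at least $1-\delta$,
\[
TC(X)\ \ge\ TC_L(X;Z)\ \ge\ \widehat{TC}\ \ge\ \sup TC_d(X;Y^{1:r})-\eps n-|S|\log s .
\]
The supremum is over hierarchical representations of any depth whose first layer has $m$ factors with $s'$ states each.
\end{corollary}

The last term is $o(n)$ when $n\gg m^{d/2+\gamma}$ and the other parameters are fixed.

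\paragraph{Generative models and autoencoders}
The output also defines a distribution
\begin{equation}\label{eq:density}
\hat p(x)=s^{-|S|}\prod_{i\notin S}q_i(x_i|x_S),
\end{equation}
which can be evaluated and sampled in linear time.

\begin{corollary}\label{cor:kl}
On the event in Thm.~\ref{main}, every model $p^*(x)=\int\prod_iq_i^*(x_i|y)\,\pi(dy)$, with any prior $\pi$ on $[-1,1]^m$ and a decoder of order $d$ and weight $B$, satisfies
\[
D_{KL}(p\|\hat p)\le D_{KL}(p\|p^*)+\eps n+|S|\log s .
\]
\end{corollary}

Taking $d=2$ covers restricted Boltzmann machines and belief networks of any depth, provided that each visible unit has bounded total weight and the first hidden layer has $n^{1-\Omega(1)}$ units.

\begin{corollary}\label{cor:real}
If instead $X\in[0,1]^n$, the same resources with $s=1$ give $S$ and functions $f_i$ such that, with probability at least $1-\delta$,
\[
\frac1n\sum_i\E(X_i-f_i(X_S))^2\le\inf_{Y,w}\ \frac1n\sum_i\E\Big(X_i-\sum_{T\in[m]^d}w_{i,T}Y^T\Big)^2+\eps ,
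\]
where $Y\in[-1,1]^m$ and $\sum_T|w_{i,T}|\le B$ for each $i$.
\end{corollary}

\paragraph{Replacing hidden parents}
The last consequence concerns entropy alone. It is a version of Eq.~\eqref{eq:pin} in which each table has bounded size.

\begin{corollary}\label{cor:local}
There is a constant $C'=C'(d,\gamma,s,s',\eps)$ with the following property. Let $Y$ have $m$ coordinates with $s'$ states each, let $(X,Y)$ have any joint distribution, and let $|T_i|\le d$. Then there are a set $S$ with $|S|\le C'm^{d/2+\gamma}$ and sets $S_i\subseteq S$ with $|S_i|\le C'$ such that
\[
\sum_iH(X_i|X_{S_i})\le\sum_iH(X_i|Y_{T_i})+\eps n .
\]
\end{corollary}

\section{Optimized Representations}\label{sec:optimal}

If a decoder is worse than the optimum, its prediction errors correlate with products of the optimal factors. We cannot observe those factors. We show that the errors must then correlate with products of \emph{one another}, which we can observe and use to improve the decoder.

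\subsection{Detecting Hidden Factors}

\begin{theorem}\label{trace}
\emph{Hidden Factors Force an Observable Moment.}
Let $d\ge2$ and $1\le h\le m/2$ be integers, let $\ell\ge h$ be even, and let $0<\beta\le1$. Put
\begin{equation}\label{eq:M0}
M_0=\Big\lceil2^{3d+19}\,\beta^{-10}\,\ell\,m^{4dh/\ell}\,(m/h)^{d/2}\Big\rceil,\qquad c=\tfrac12(\beta^2/2)^{2\ell}.
\end{equation}
Let $R\in[-1,1]^{M_0}$ and $Y\in[-1,1]^m$ have any joint distribution. Suppose that for each $e\in[M_0]$ some $T_e\in[m]^d$ satisfies $|\E[R_eY^{T_e}]|\ge\beta$. Then there is a nonempty $I\subseteq[M_0]$ with
\[
|I|\le4\ell\qquad\text{and}\qquad\Big|\E\prod_{e\in I}R_e\Big|\ge c .
\]
\end{theorem}
\begin{proof} See Sec.~\ref{app:trace}. \end{proof}

If $Y$ consists of uniform signs and $R_e=Y^{T_e}$, the conclusion says that a few of the $T_e$ cover every factor an even number of times. This is the hypergraph Moore bound problem~\cite{nv,gkm,hkm,bknpw}. Korten, Pitassi and Impagliazzo~\cite{kpi} and Guruswami, Lyu and Yuan~\cite{gly} showed that almost independent strings are far from the range of any local map of large stretch. That corresponds to the regime $\ell\approx h\log m$ here: Theorem~1 of~\cite{gly} involves at least logarithmically many coordinates and a bias that is polynomially small in $m$.

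The new regime is $h=1$ with $\ell$ constant, where both $|I|$ and $c$ are independent of $m$. The constant bound on $|I|$ gives polynomial time, and the constant $c$ gives logarithmic sample complexity.

\subsection{A Single Variable}\label{sec:single}

We describe $q_i$ by a \emph{score function} $\theta_i(x)\in\mathbb R^s$, with $q_i(a)\propto e^{\theta_{i,a}}$. For a score vector $\theta$ and a letter $x_i$, the loss and its negative gradient, the \emph{residual}, are
\[
\lambda(\theta)=\log\sum_ae^{\theta_a}-\theta_{x_i},\qquad R_{a}=\mathbb I[x_i=a]-q_i(a).
\]
We use only the convexity of $\lambda$ and the bounds
\begin{equation}\label{eq:props}
|R_a|\le1,\qquad0\le\lambda(\theta)\le s+2\|\theta\|_\infty,\qquad\lambda(\theta+\phi)\le\lambda(\theta)-\ip R\phi+\tfrac12\|\phi\|_\infty^2 .
\end{equation}
The last holds because the second derivative in direction $\phi$ is a variance of the entries of $\phi$. Write $L_i(\theta_i)$ for the expected loss and $R_i=R_i(X)$ for the residual.

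Set
\begin{equation}\label{eq:params}
\eps_0=\frac{\eps}{10},\qquad\beta=\frac{\eps_0}B,\qquad\Lambda=\frac Bc,\qquad\eta=\frac{\eps_0}{2\Lambda^2},\qquad M=\Big\lceil\frac{sBM_0}{\eps_0}\Big\rceil,
\end{equation}
with $M_0$ and $c$ as in Eq.~\eqref{eq:M0}. For the analysis only, fix $Y$ and scores $\theta_i^*(Y)$ of order $d$ and weight $B$ whose losses $L_i^*$ have average at most $L^*+\eps_0$.

Suppose we have a list $i_1,i_2,\ldots$ of at most $M$ \emph{anchor} variables, possibly with repetitions, each with a fixed residual function. A \emph{feature} is a vector-valued function
\[
\phi(x)=\pm\,\mathbf e_a\prod_{j\in I}R_{i_j,a}(x),
\]
where $\mathbf e_a$ is a coordinate vector and $I$ is a possibly empty set of fewer than $4\ell$ positions in the list. There are at most $K=2s(M+1)^{4\ell}$ features. For a score function with $\|\theta_i(x)\|_\infty\le\Lambda$, define
\[
b_i=\max_{a,T}|\E[R_{i,a}Y^T]|,\qquad g_i=\max_\phi\E\ip{R_i}\phi\ge0,\qquad G_i=\Lambda g_i-\E\ip{R_i}{\theta_i}.
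\]
Call $i$ \emph{stuck} if $b_i\ge\beta$ and $g_i<c$. This means that its residual correlates with the hidden factors but with no feature.

Convexity gives $L_i(\theta_i)-L_i^*\le\E\ip{R_i}{\theta_i^*-\theta_i}\le Bb_i-\E\ip{R_i}{\theta_i}$. We always have $Bb_i\le B$. If $i$ is not stuck, then either $Bb_i\le\eps_0$ or $B\le\Lambda g_i$. Hence
\begin{equation}\label{eq:gap}
L_i(\theta_i)-L_i^*\le G_i+\eps_0+B\,\stuck .
\end{equation}

To reduce the loss, draw $N_0=\lceil8\Lambda^2\eps_0^{-2}\log K\rceil$ fresh samples. Let $\phi_i$ be the feature with the largest sample mean of $\ip{R_i}\phi$, and update
\begin{equation}\label{eq:update}
\theta_i'=(1-\eta)\theta_i+\eta\Lambda\phi_i .
\end{equation}
This preserves the bound $\|\theta_i(x)\|_\infty\le\Lambda$. Let $\xi_i=\Lambda(g_i-\E\ip{R_i}{\phi_i})\ge0$ be the error due to sampling. Since $|\ip{R_i}\phi|\le1$, Hoeffding's maximal inequality bounds the mean of $\xi_i$ by $2\Lambda\sqrt{2\log K/N_0}\le\eps_0$. The step has norm at most $2\eta\Lambda$, so Eq.~\eqref{eq:props} gives
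\begin{equation}\label{eq:step}
L_i(\theta_i')\le L_i(\theta_i)-\eta\,(G_i-\xi_i-\eps_0).
\end{equation}
Eq.~\eqref{eq:update} is a Frank--Wolfe step~\cite{fw}. Comparing losses through the correlations of residuals is the principle behind multiaccuracy and outcome indistinguishability~\cite{hkrr,ghkrw}. In our setting, the functions that the residuals should be tested against are hidden, and Thm.~\ref{trace} supplies observable substitutes.

\subsection{Iterative Solution}\label{sec:iterate}

Take $h=1$ and $\ell=2\lceil2d/\gamma\rceil$. Start from $\theta_i=0$ for all $i$, and repeat the following for $t_*=\lceil\eta^{-1}\log(s/\eps_0)\rceil$ rounds.
\begin{enumerate}
\item Draw $M$ new anchors independently and uniformly from $[n]$.
\item Form features from their current residual functions.
\item Using one fresh batch of $N_0$ samples, apply Eq.~\eqref{eq:update} to all $n$ variables in parallel.
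\end{enumerate}
Let $S$ be the set of all anchors drawn. By induction, each $\theta_i$ is a function of $x_S$. The decoder is a network with $t_*$ layers, in which each unit receives a product of a few residuals from the preceding layer.

\begin{proof}[Proof of Thm.~\ref{main}]
\emph{Few variables are stuck.} Condition on the state at the start of a round, which fixes all the residual functions. Draw $M+1$ independent uniform indices. Call a position stuck if its variable is stuck when the other $M$ positions serve as anchors. Each stuck position has a letter $a$ with $\max_T|\E[R_{i,a}Y^T]|\ge\beta$.

If $M_0$ stuck positions shared a letter, Thm.~\ref{trace} would give a nonempty set $I$ of them whose residuals have a joint moment of magnitude at least $c$. Any member of $I$ would then have $g_i\ge c$, using the feature formed by the other members. This is a contradiction, so fewer than $sM_0$ positions are stuck. By symmetry among the positions, the expected fraction of variables that are stuck in the round is at most $sM_0/(M+1)\le\eps_0/B$.

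\emph{Convergence.} Let $\Delta_t$ be the average of $L_i(\theta_i)-L_i^*$ after round $t$. Let $\Xi_t\ge0$ be the average over $i$ of $\xi_i+B\,\stuck$ in that round, so that $\Xi_t$ has mean at most $2\eps_0$. Eqs.~\eqref{eq:gap} and~\eqref{eq:step} give
\[
\Delta_t\le(1-\eta)\Delta_{t-1}+\eta(2\eps_0+\Xi_t).
\]
Since $\Delta_0\le s$, we get $\Delta_{t_*}\le3\eps_0+\Xi$, where $\Xi=\sum_t\eta(1-\eta)^{t_*-t}\Xi_t$ is nonnegative and has mean at most $2\eps_0$. By Markov's inequality, the final loss is at most $L^*+8\eps_0$ with probability at least $1/2$.

\emph{Confidence.} Make $\lceil\log_2(2/\delta)\rceil$ independent runs. The loss on one sample lies in $[0,s+2\Lambda]$. So $O((s+\Lambda)^2\eps_0^{-2}\log(1/\delta))$ further samples estimate the losses of all runs to within $\eps_0$, with probability at least $1-\delta/2$. The run with the best estimate has loss at most $L^*+10\eps_0$ with probability at least $1-\delta$.

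\emph{Resources.} Because $\ell$ is constant, $\Lambda$ and $t_*$ are polynomial in $sB/\eps$ and independent of $m$ and $n$. Because $4d/\ell\le\gamma$, we have $M\le\mathrm{poly}(sB/\eps)\,m^{d/2+\gamma}$ and $N_0\le\mathrm{poly}(sB/\eps)\log m$. One run uses $t_*M$ anchors and $t_*N_0$ samples. Evaluating all scores on one sample takes $O(nt_*(s+\ell))$ operations, by replaying the rounds in order. Selecting the features takes $O(n\ell KN_0)$ operations per round.
\end{proof}

\section{Complexity and Lower Bounds}\label{sec:complexity}

\paragraph{Trading time for width}
Processing the anchors one at a time gives narrower representations, at the price of more time and more samples.

\begin{theorem}\label{tradeoff}
\emph{Narrower Representations.}
Fix $d\ge2$. For every integer $1\le h\le m/2$, the loss guarantee of Thm.~\ref{main} can be attained with
\[
|S|=O\big(s\,(B/\eps)^{11}\,h\,(m/h)^{d/2}\log m\big)
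\]
in time $n\,(msB/\eps)^{O(h\log m)}\log^2(1/\delta)$, using a number of samples independent of $n$.
\end{theorem}
\begin{proof} See Sec.~\ref{app:tradeoff}. \end{proof}

In particular, for any fixed order, a representation of width $m^{1+\gamma}$ can be learned in time $n\exp(m^{1-\Omega(1)})$.

\paragraph{The exponent $d/2$}
Choose independent uniform $d$-subsets $T_1,\ldots,T_M$ of $[m]$. Let $Y$ consist of uniform signs, and let $U_e$ be $\prod_{j\in T_e}Y_j$, flipped independently with probability $\nu$. The \emph{noisy XOR conjecture}, with $\nu=0.01$, says the following for every $d\ge3$ and $\gamma>0$. If $M=O(m^{d/2-\gamma})$, then no polynomial-time algorithm given the $T_e$ distinguishes $U$ from uniform signs with constant advantage. See~\cite{feige,alekhnovich} for its origins and~\cite{kmow} for evidence. The easy instances found in~\cite{blrs} are specially constructed and do not affect this random version.

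\begin{theorem}\label{width}
\emph{Optimality of the Width.}
\begin{enumerate}
\item[(a)] For $\eps<\frac12\log2$ and any constant bound on $|S_i|$, Cor.~\ref{cor:local} is false with $|S|=o(m^{d/2})$.
\item[(b)] Assume the noisy XOR conjecture, and let $d\ge3$ and $0<\gamma<d/2-1$. No polynomial-time learner finds, with probability $2/3$ for every $p$, an efficient encoder into $m^{d/2-\gamma}$ bits and an efficiently evaluable decoder with loss at most $L^*(m,d,5)+0.1$.
\item[(c)] Under the same assumptions, let $n=4\lceil m^{d/2-\gamma}\rceil$. No polynomial-time learner finds, with probability $2/3$, an efficiently evaluable $\hat p$ with $D_{KL}(p\|\hat p)\le0.1n$, even if $p$ is itself a model of order $d$ and weight $5$.
\end{enumerate}
\end{theorem}
\begin{proof} See Sec.~\ref{app:lower}. \end{proof}

Part (c) and Cor.~\ref{cor:kl} make the blessing of dimensionality precise. With $m$ factors, density estimation to small error per variable is intractable at $n\approx m^{d/2-\gamma}$ and tractable at $n\approx m^{d/2+\gamma}$.

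\paragraph{What few samples can achieve}
The sample bound has the right dependence on $m$. Moreover, when samples are scarce, latent factors account for everything that a symmetric method can learn. Call a density estimator \emph{equivariant} if permuting the variables in its data permutes its estimate in the same way.

\begin{theorem}\label{samples}
\emph{Optimality of the Sample Size.}
\begin{enumerate}
\item[(a)] For every estimator using $N$ samples, there is a distribution in which each $X_i$ copies one of $m$ independent bits and $\E\,D_{KL}(p\|\hat p)\ge\big(n(1-2^N/m)-m\big)\log2$.
\item[(b)] For every $p$, every $\eps\in(0,1/2)$, and every data set of $N$ samples, an equivariant estimate $\tilde p$ satisfies
\[
\frac1n\E_p[-\log\tilde p(X)]\ge L^*\big(s^{N+1}+1,\,2,\,s\log(s/\eps)\big)-2\eps-\frac{s^{N+1}\log(n+1)}n .
\]
\end{enumerate}
\end{theorem}
\begin{proof} See Sec.~\ref{app:lower}. \end{proof}

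Fix $s,\eps,\delta$ and $\gamma<1$, and suppose $1\le N\le(1-\gamma)\log_sn$. With the parameters in (b), our algorithm uses $O(N)$ samples and has $|S|=O(n^{1-\gamma^2})$. Its density therefore comes within $3\eps n+o(n)$ in log loss of \emph{every} equivariant estimator that uses $N$ samples, whatever the architecture or running time of that estimator.

\section{Conclusions}\label{sec:conclusion}

The information captured by the best overlapping representation can be matched in linear time, from a number of samples independent of the dimension, for any data distribution. Under the noisy XOR conjecture, the width needed to do this in polynomial time is $m^{d/2\pm o(1)}$.

The guarantee has three limitations. It does not identify the hidden factors, so it does not provide the interpretability that motivated CorEx. Its polynomials have large degree, and we make no claim about practical performance. Finally, its error is $\eps n$, and at that accuracy the layers above a narrow first layer contribute a negligible amount. An assumption-free guarantee fine enough to measure the benefit of those layers remains open.

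\appendix
\section*{Supplementary Material}

\section{Proof of Theorem~\ref{trace}}\label{app:trace}

We first prove a statement about labeled graphs, and then construct a graph to which it applies. The construction is a Kikuchi graph~\cite{wam}. The grouping, the edge deletion, and the counting of old and new steps are adapted from~\cite{gkm,hkm}. Those papers sum over closed walks with total weight as large as the number of vertices, which is why~\cite{gly} needs a very small bias. We instead use a probability distribution on pairs of walks that are independent given their endpoints. Such conditionally independent copies are familiar from entropy proofs of Sidorenko-type inequalities~\cite{szegedy}.

\begin{lemma}\label{walk}
Consider a loopless multigraph with $V$ vertices and at least $DV$ edges. Each edge carries two distinct labels, and at any vertex each label appears on at most $\Delta$ edges. Let random signs $R_e$ and $F_v$, indexed by the labels and the vertices, satisfy
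\[
\E[R_eR_{e'}F_uF_v]\ge\kappa>0
\]
for every edge $uv$ with labels $e,e'$. If $\ell$ is even and $D\ge16\,\ell\Delta\kappa^{-4}(2V)^{2/\ell}$, then some nonempty set $I$ of at most $4\ell$ labels has $\E\prod_{e\in I}R_e\ge\kappa^{2\ell}/2$.
\end{lemma}

\begin{proof}
Repeatedly delete vertices of degree less than $D$. This removes fewer than $DV$ edges, so a nonempty graph of minimum degree at least $D$ remains. On this graph, let $\pi$ be the distribution proportional to degree. Let $\omega$ be a random walk of $\ell$ edges started from $\pi$, with endpoints $u,v$. Let $\omega'$ be an independent copy of $\omega$ conditional on $(u,v)$. Write $R^\omega$ for the product of $R_e$ over the $2\ell$ labels along $\omega$, with multiplicity. Then $R^\omega R^{\omega'}=\prod_{e\in I}R_e$, where $I$ is the set of labels that occur an odd number of times in the two walks together.

\emph{The average moment is large.} Fix the values of $R$ and $F$. Let $\mathsf A$ be the transition operator of the walk, with each edge multiplied by its sign $R_eR_{e'}$. It is self-adjoint on $L^2(\pi)$, and $F$ is a unit vector in that space. Therefore
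\[
\E_{\omega,\omega'}[R^\omega R^{\omega'}]=\E_{u,v}\big(\E_\omega[R^\omega\mid u,v]\big)^2\ge\big(\E_\omega[F_uR^\omega F_v]\big)^2=\ip F{\mathsf A^\ell F}^2\ge\ip F{\mathsf AF}^{2\ell}.
\]
The last step is Jensen's inequality for the spectral measure of $F$, using that $\ell$ is even. The quantity $\ip F{\mathsf AF}$ is the average of $R_eR_{e'}F_uF_v$ over the edges, so its expectation is at least $\kappa$. Averaging over $R,F$ and applying Jensen's inequality again gives
\begin{equation}\label{eq:avg}
\E_{\omega,\omega'}\,\E\prod_{e\in I}R_e\ge\kappa^{2\ell}.
\end{equation}

\emph{The set $I$ is rarely empty.} Fix $\omega'$ and its endpoints $u,v$. For the moment, let $\omega$ be an unconditioned walk from $u$. Call a step \emph{old} if one of its labels occurs in $\omega'$ or in an earlier step of $\omega$, and \emph{new} otherwise. At most $4\ell$ labels can make a step old. So, given the past, each step is old with probability at most $4\ell\Delta/D$.

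New steps have disjoint pairs of labels. If $I$ is empty, both labels of every new step must occur again in a later step, which is then old. Each old step has only two labels, so at least $\ell/2$ steps are old. The probability of this is at most
\[
2^\ell(4\ell\Delta/D)^{\ell/2}\le\kappa^{2\ell}/(2V).
\]
Conditioning $\omega$ to end at $v$ multiplies this bound by at most $1/\Pr[v\mid u]$. We then average over $v$ with weights $\Pr[v\mid u]$, and obtain $\Pr[I=\emptyset]\le\kappa^{2\ell}/2$.

The nonempty sets therefore contribute at least $\kappa^{2\ell}/2$ to Eq.~\eqref{eq:avg}, and one of them has a moment at least this large.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{trace}]
\emph{Step 1: reduction to signs.} Negate some of the $R_e$ so that $\E[R_eY^{T_e}]\ge\beta$ for all $e$. Given $(R,Y)$, draw independent signs $\tilde R_e$ with means $R_e$, and $Y_{k,z}$ with means $Y_z$, for $k\in[d]$ and $z\in[m]$. Moments of distinct $\tilde R_e$ equal those of the $R_e$. Dropping the tildes, we may assume that all variables are signs and that
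\[
\E\Big[R_e\prod_{k\in[d]}Y_{k,T_e(k)}\Big]\ge\beta .
\]

\emph{Step 2: grouping the labels.} Put $\rho=h/m$, $A=\lceil4/\beta^2\rceil$, and
\[
\tau_j=\big\lceil A\rho^{-\max(0,\,d/2-j)}\big\rceil,\qquad j=1,\ldots,d.
\]
For $j=d,d-1,\ldots,1$ in turn, do the following. As long as there are $\tau_j$ unassigned labels whose tuples agree on some set $J$ of $j$ positions, make them a \emph{group of type $J$}.

At the end, fewer than $\tau_1$ unassigned labels share any value of $T_e(1)$. The number left unassigned is thus less than $m\tau_1\le2Ah\rho^{-d/2}\le M_0/2$, since $h\le\ell$. So the groups of some type $J$ contain at least $M_0/2^{d+1}$ labels. Keep only these groups, and put $j=|J|$. They have the following property:
\begin{equation}\label{eq:regular}
\text{for $J'\subseteq[d]\setminus J$, at most $\tau_{j+|J'|}$ members of a group agree with a given tuple on $J'$.}
\end{equation}
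For empty $J'$ this is the size of the group. Otherwise, the members in question agree on $J\cup J'$ and were still unassigned when stage $j+|J'|$ ended.

\emph{Step 3: correlated pairs.} Let $U_e=R_e\prod_{k\notin J}Y_{k,T_e(k)}$. Within a group $\Gamma$, the product over $k\in J$ is a common sign. Hence $\E(\sum_{e\in\Gamma}U_e)^2\ge\beta^2\tau_j^2$. Put $\kappa=\beta^2/2$. It follows that at least $\beta^2\tau_j^2/2$ ordered pairs in $\Gamma$ have $\E[U_{e_1}U_{e_2}]\ge\kappa$. At most $\tau_j\le\beta^2\tau_j^2/4$ of them have $e_1=e_2$. Call the others \emph{good}. Summing over the groups, the number of good pairs is at least
\begin{equation}\label{eq:pairs}
2^{-d-3}M_0\beta^2\tau_j .
\end{equation}

\emph{Step 4: the graph.} Split $[d]\setminus J$ into sets $P$ and $Q$, each of size at least $(d-j-1)/2$. A \emph{slot} is a pair $(k,\sigma)$ with $k\notin J$ and $\sigma\in\{1,2\}$. The \emph{left slots} are those in $(P\times\{1\})\cup(Q\times\{2\})$, and the others are \emph{right slots}. There are $d-j$ of each kind.

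A left vertex $v$ assigns an $h$-subset $v(k,\sigma)$ of $[m]$ to each left slot and an $(h-1)$-subset to each right slot. A right vertex does the reverse. (If $j=d$, there is one vertex on each side.) The number of vertices is
\[
V=2\left[\binom mh\binom m{h-1}\right]^{d-j}\le2m^{2dh}.
\]
Define $F_v=\prod_{(k,\sigma)}\prod_{z\in v(k,\sigma)}Y_{k,z}$.

For each good pair $(e_1,e_2)$, and each choice of $(h-1)$-subsets $C_{k,\sigma}\subseteq[m]\setminus\{T_{e_\sigma}(k)\}$ for all slots, create an edge labeled $e_1,e_2$. Its left endpoint is obtained by adding $T_{e_\sigma}(k)$ to $C_{k,\sigma}$ in every left slot. Its right endpoint is obtained by doing so in every right slot. For such an edge $uv$, the factors from the sets $C_{k,\sigma}$ cancel. So $R_{e_1}R_{e_2}F_uF_v=U_{e_1}U_{e_2}$, which has mean at least $\kappa$. The number of edges created by one good pair is
\begin{equation}\label{eq:edges}
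\binom{m-1}{h-1}^{2(d-j)}=\frac V2\left[\frac hm\cdot\frac{m-h+1}m\right]^{d-j}\ge\frac V2\Big(\frac\rho2\Big)^{d-j}.
\end{equation}

\emph{Step 5: deleting edges.} Define the \emph{load} of a group $\Gamma$ at a left vertex $u$ to be
\[
\#\{e\in\Gamma:T_e(k)\in u(k,1)\ \forall k\in P\}+\#\{e\in\Gamma:T_e(k)\in u(k,2)\ \forall k\in Q\}.
\]
At a right vertex, exchange $P$ and $Q$. A vertex and an ordered pair determine at most one edge, and both members of that pair are counted in the load. So the number of edges at a vertex that carry a given label of $\Gamma$ is at most the load of $\Gamma$ there.

Fix a good pair in $\Gamma$ and choose one of its edges uniformly. The sets $C_{k,\sigma}$ are independent, and each contains any given element with probability at most $(h-1)/(m-1)\le\rho$. Classify the labels $e\in\Gamma$ by the set $J'\subseteq P$ of positions in $P$ where $T_e$ agrees with $T_{e_1}$. By Eq.~\eqref{eq:regular}, the first term of the load at the left endpoint has mean at most
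\[
\sum_{J'\subseteq P}\tau_{j+|J'|}\,\rho^{|P|-|J'|}\le\sum_{J'\subseteq P}2A\,\rho^{\min(|P|-|J'|,\ |P|+j-d/2)}\le2^{d+1}A .
\]
Here we used $|P|+j-d/2\ge(j-1)/2\ge0$. The same bound holds for the other three terms at the two endpoints.

Put $\Delta=2^{d+4}A$, and delete every edge whose group has load greater than $\Delta$ at either endpoint. By Markov's inequality, each good pair keeps at least half of its edges. In the remaining graph, each label appears on at most $\Delta$ edges at any vertex.

\emph{Step 6: counting.} We have $\tau_j\rho^{d-j}\ge A\rho^{d/2}$. By Eqs.~\eqref{eq:pairs} and~\eqref{eq:edges}, the remaining graph has at least $DV$ edges, where
\[
D=2^{-2d-5}M_0\beta^2A\rho^{d/2}\ \ge\ 2^{d+14}\,\ell A\beta^{-8}m^{4dh/\ell}\ \ge\ 16\,\ell\Delta\kappa^{-4}(2V)^{2/\ell}.
\]
Lemma~\ref{walk} now gives the required set $I$.
\end{proof}

\section{Proofs of the Corollaries}\label{app:cor}

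\paragraph{Discrete parents}
Let $Y$ have $m$ coordinates with $s'$ states, and let $T_i$ be parent sets of size at most $d$, which we may take to be nonempty. Use the $ms'$ indicators $\mathbb I[Y_j=z]$ as factors. The indicator of each value of $Y_{T_i}$ is a product of $d$ of these, with repetition if needed. For $\eps_1\le1/2$, take the scores
\[
\log\big((1-\eps_1)\Pr[X_i=a\mid Y_{T_i}]+\eps_1/s\big).
\]
They have order $d$ and weight $B=s\,s'^d\log(s/\eps_1)$. Since $-\log(1-\eps_1)\le2\eps_1$,
\begin{equation}\label{eq:embed}
L^*(ms',d,B)\le\frac1n\sum_iH(X_i|Y_{T_i})+2\eps_1 .
\end{equation}

\begin{proof}[Proof of Cor.~\ref{cor:tc}]
Let $\eps_1=\eps/5$ and $L^*=L^*(ms',d,B)$. Eq.~\eqref{eq:source} gives
\[
\sum_{k\ge2}TC_L(Y^{k-1};Y^k)\le TC(Y^1)\le\sum_jI(Y^1_j:X).
\]
With Eq.~\eqref{eq:embed}, this implies $\sup TC_d\le\sum_iH(X_i)-nL^*+2\eps_1n$.

Apply Thm.~\ref{main} with accuracy $\eps_1$ and failure probability $\delta/2$. The coordinates of $Z=X_S$ are functions of $X$, so $Z$ is a representation. Then
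\[
TC(X)\ge TC_L(X;Z)\ge\sum_iH(X_i)-nL(q;Z)-|S|\log s\ge\sup TC_d-3\eps_1n-|S|\log s .
\]
It remains to estimate the third expression to within $\eps_1n$ from $N'$ fresh samples. Subtracting $\eps_1n$ from that estimate gives $\widehat{TC}$.

Hoeffding's inequality applies to $L(q;Z)$. The plug-in estimate of each $H(X_i)$ has bias at most $s/N'$, and changes by $O(\log N'/N')$ when one sample is replaced~\cite{paninski}. Both bounds pass to the average over $i$, and McDiarmid's inequality applies to that average. So $N'=\mathrm{poly}(sB/\eps)\log(1/\delta)$ samples suffice: use batches of size $\mathrm{poly}(sB/\eps)$ and take the median over $O(\log(1/\delta))$ batches.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:kl}]
Let $Y(x)$ maximize $\prod_iq_i^*(x_i|y)$ over $y\in[-1,1]^m$. Then $p^*(x)\le\prod_iq_i^*(x_i|Y(x))$, so $\E[-\log p^*(X)]\ge nL^*$. Eq.~\eqref{eq:density} gives $\E[-\log\hat p(X)]\le nL(q;Z)+|S|\log s$. Subtract $H(X)$ from both cross-entropies.
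\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:real}]
Let $\bar\theta$ denote $\theta\in\mathbb R$ clipped to $[0,1]$, and use the loss
\[
\lambda(\theta)=\int_0^\theta\bar u\,du-\theta x_i+x_i^2/2 .
\]
It is convex, its residual is $x_i-\bar\theta$, and it satisfies Eq.~\eqref{eq:props} with $s=1$. So the proof of Thm.~\ref{main} applies unchanged. Checking the cases $\theta<0$, $\theta\in[0,1]$ and $\theta>1$ shows that $(x_i-\bar\theta)^2\le2\lambda(\theta)\le(x_i-\theta)^2$. Run the algorithm with accuracy $\eps/2$ and return $f_i=\bar\theta_i$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:local}]
Use Eq.~\eqref{eq:embed} with $\eps_1=\eps/3$, and take a successful run of the algorithm with accuracy $\eps_1$. If every score depends on at most $k_t$ coordinates after round $t$, then we can take $k_{t+1}=k_t+(4\ell-1)(k_t+1)$. So each final score depends on a set $S_i\subseteq S$ of at most $(4\ell)^{t_*}$ coordinates. This number is independent of $m$ and $n$, and $H(X_i|X_{S_i})\le L_i(\theta_i)$.
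\end{proof}

\section{Proof of Theorem~\ref{tradeoff}}\label{app:tradeoff}

Use the parameters in Eq.~\eqref{eq:params} with $\ell=2\lceil2dh\log m\rceil$. Then $m^{4dh/\ell}\le e$, so $M$ obeys the claimed bound on $|S|$.

\emph{Fitting one variable.} Fix a list of anchors with their residuals, and let $\mathcal H$ be $\Lambda$ times the convex hull of the features. For $\theta_i\in\mathcal H$, put $\zeta_i=L_i(\theta_i)-\min_{\mathcal H}L_i\ge0$. Convexity gives $\zeta_i\le G_i$. Eq.~\eqref{eq:step}, applied with the exact best feature, gives $G_i\le\zeta_i/\eta+\eps_0$.

To \emph{fit} variable $i$, start from zero and iterate Eq.~\eqref{eq:update} with these fixed features. In the step size and the batch size, replace $\eps_0$ by $\eps_1=\eta\eps_0/3$, and call the new step size $\eta_1$. Eq.~\eqref{eq:step} then gives $\E\zeta_i'\le(1-\eta_1)\E\zeta_i+2\eta_1\eps_1$. After $\lceil\eta_1^{-1}\log(s/\eps_1)\rceil$ steps we have $\E\zeta_i\le\eta\eps_0$. By Eq.~\eqref{eq:gap}, the fitted score satisfies
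\begin{equation}\label{eq:fit}
L_i(\theta_i)-L_i^*\le2\eps_0+\zeta_i/\eta+B\,\stuck .
\end{equation}

\emph{The algorithm.} Draw independent uniform indices $i_1,\ldots,i_M$. For $j=1,\ldots,M$, fit variable $i_j$ using positions $1,\ldots,j-1$ as anchors, and fix the resulting residual as that of position $j$. Then choose $j_*$ uniformly from $\{0,\ldots,M-1\}$. Fit all $n$ variables in parallel on fresh samples, using positions $1,\ldots,j_*$ as anchors.

\emph{Analysis.} Fewer than $sM_0$ of the $M$ sequential fits end stuck. Otherwise $M_0$ of them share a letter, and Thm.~\ref{trace} gives a set $I$ among them. The last position in $I$ then has correlation at least $c$ with a feature of earlier positions, a contradiction.

The final fit of a uniformly random variable has the same law as the sequential fit at position $j_*+1$. So it is stuck with probability at most $sM_0/M\le\eps_0/B$. By Eq.~\eqref{eq:fit}, the average of $L_i(\theta_i)-L_i^*$ is at most $2\eps_0$ plus a nonnegative term of mean at most $2\eps_0$. Markov's inequality, repetition and validation complete the guarantee as in Sec.~\ref{sec:iterate}.

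Each of $K$, $M$, $\Lambda$ and $1/\eps_1$ is at most $(msB/\eps)^{O(\ell)}$, which gives the running time. The final fits share their samples, so the sample size does not depend on $n$. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Thm.~\ref{width}]
Let $n$ be a multiple of $M$. Form $X$ from $M$ equal blocks, where block $e$ consists of copies of $U_e$.

(a) Take $\nu=0$, so that each variable is determined by its $d$ parents. Let $M=o(m^{d/2})$ be at least twice the proposed bound on $|S|$, and let $k$ be the bound on $|S_i|$. If $j$ given sets $T_e$ cover every factor an even number of times, their $dj$ entries can be paired into equal values. For large $m$ this has probability at most $2^j(dj/m)^{dj/2}$. A union bound over the at most $M^j$ choices for each $j\le k+1$ gives $o(1)$.

So for some choice of the sets, any $k+1$ of the $U_e$ are independent and uniform. The set $S$ misses at least half of the blocks, and $H(X_i|X_{S_i})=\log2$ for every $i$ in those blocks.

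(b) We use the classical fact that compression gives a test of randomness~\cite{yao}. Take $\nu=0.01$ and $M=4\lceil m^{d/2-\gamma}\rceil$. The true decoder has weight $\log99<5$ and loss less than $0.06$. A successful learner therefore reaches a loss below $0.16<\frac14\log2$.

Given the $T_e$ and a challenge $u\in\{\pm1\}^M$, generate training samples of $X$ and run the learner. Expand $u$ into blocks, encode it, and accept if its average decoding loss is at most $\frac12\log2$. If $u$ has the law of $U$, Markov's inequality shows that we accept with probability at least $\frac23\cdot\frac12$.

For a fixed code $z$, the loss equals $-\frac1M\log\prod_e\bar q_e(u_e|z)$, where $\bar q_e$ is the geometric mean of the $q_i$ in block $e$. Since $\sum_a\bar q_e(a|z)\le1$, at most $2^{M/2}$ strings are accepted with that code. There are at most $2^{M/4}$ codes, so a uniform $u$ is accepted with probability at most $2^{-M/4}$. This contradicts the conjecture.

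(c) Take $n=M$ in the same example. Since $m=o(n)$, we have $H(X)\le0.06n$ for large $m$. A successful $\hat p$ thus has cross-entropy below $\frac n4\log2$. Accept $u$ if $\hat p(u)\ge2^{-n/2}$. The acceptance probability is at least $1/3$ for $U$ and at most $2^{-n/2}$ for uniform signs.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{samples}]
(a) Let $X_i=Y_{j(i)}$, where $Y$ consists of $m$ uniform signs. Choose the parents $j(i)$ independently and uniformly. Averaged over this choice, the cross-entropy of any estimator on a new sample is at least $H(X\mid\text{data})$. Conditioning further on the values of $Y$ in all $N+1$ samples can only lower this entropy, and it makes the variables independent.

Under this conditioning, $j(i)$ is uniform on the set $C_i$ of factors that agree with variable $i$ in the $N$ training samples. So $X_i$ has mean $\mu_i=|C_i|^{-1}\sum_{j\in C_i}Y_j$ and entropy at least $(1-\mu_i^2)\log2$. The factors fall into at most $2^N$ classes according to their training values, so $\E\mu_i^2=\E[1/|C_i|]\le2^N/m$. Subtract $H(X)\le m\log2$, and fix a choice of parents that attains at least the average.

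(b) The use of symmetry is in the spirit of competitive estimation~\cite{os}, with variables permuted instead of symbols. Partition the variables into at most $s^N$ classes $\Gamma$ according to their training values. Permutations within classes fix the data, so they fix $\tilde p$. Hence $\tilde p(x)$ is at most the reciprocal of the size of the orbit of $x$.

Let $\mu_\Gamma$ be the empirical distribution of the letters of $x$ in class $\Gamma$. The standard bound on type classes~\cite{cover} says that these letters have at least $(|\Gamma|+1)^{-s}e^{|\Gamma|H(\mu_\Gamma)}$ arrangements. Therefore
\[
-\log\tilde p(x)\ge\sum_\Gamma\sum_{i\in\Gamma}-\log\mu_\Gamma(x_i)-s^{N+1}\log(n+1).
\]
Take as factors a constant and the numbers
\[
Y_{\Gamma,a}=\frac{\log\big((1-\eps)\mu_\Gamma(a)+\eps/s\big)}{\log(s/\eps)}\in[-1,0].
\]
Give each $i\in\Gamma$ the scores $Y_{\Gamma,a}\log(s/\eps)$. This decoder has order $2$ and weight $s\log(s/\eps)$, and its loss on $x_i$ is at most $-\log\mu_\Gamma(x_i)+2\eps$. Taking expectations under $p$ proves the claim.
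\end{proof}

\end{document}
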